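# A Müntz Threshold and a Sharp Escape Time for Value-Function Tests of Incremental Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfrommer, Simchowitz and Jadbabaie characterize incremental input-to-state stability through the Hölder regularity of value functions. Their tests use either discount factors larger than one or rewards that change over time. We determine what remains for the ordinary value functions of reinforcement learning, which have a fixed reward and a constant discount factor. For smooth systems on compact convex sets, regularity at effective horizons $H_1<H_2<\cdots\to\infty$ rules out exponential divergence of trajectories if $\sum_i 1/H_i=\infty$. If the sum is finite, there are $C^\infty$ scalar systems with arbitrarily unstable equilibria whose value functions for linear rewards are uniformly Lipschitz at these horizons. More generally, we find the exact divergence rate certified by any set of discount factors. Without smoothness, even uniform Lipschitz regularity at every discount factor places no bound on this rate. It does certify that a perturbation of size $\varepsilon$ stays small for $(1/\pi-o(1))\log(1/\varepsilon)$ steps. The constant $1/\pi$ is optimal, as is our exponent for the error at every earlier time.

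## I. Introduction

Control theory uses Lyapunov functions to show that nearby trajectories stay close. Reinforcement learning (RL) produces value functions, which are usually not Lyapunov functions. Pfrommer, Simchowitz and Jadbabaie [1] connect the two by treating rewards as test functions. They relate a form of incremental input-to-state stability ($\delta$ISS) to the Hölder continuity of value functions, over any reward class that discriminates well enough between states. Linear rewards are one such class.

Both of their equivalences go beyond ordinary value functions. Theorem 1 of [1] ranges over all summable discount schedules, and its proof uses discount factors larger than one to isolate a single time step. Theorem 2 of [1] fixes the schedule but lets the reward change at every step. A learning algorithm typically evaluates fixed rewards at one constant discount factor, or at several [2], [3]. Reward differences at different times can then cancel, as the example $x\mapsto -x$ in [1] illustrates. That example has no divergence at all, so it leaves the following question open.

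> *How much instability can be hidden from value functions with stationary rewards and constant discount factors?*

We give matching guarantees and counterexamples. For smooth systems, the answer is governed by the condition in Müntz's approximation theorem. Testing at the effective horizons $2,3,4,\dots$ excludes exponential divergence. Testing at the horizons $4,9,16,\dots$, or at the discount factors $0.9,0.99,0.999,\dots$, excludes no rate of divergence. For nonsmooth systems, testing at every discount factor gives a guarantee of a different kind, a logarithmic delay, which we compute exactly. All of our counterexamples use a scalar integrator and the rewards $\pm x$.

It is well known that slow divergence makes value functions regular, and that particular unstable systems have irregular value functions [4], [5]. The closest converse we know is due to Ren and Shen [6]. For the map $x\mapsto bx \bmod 1$ and a nonconstant analytic periodic reward, they show that the value function is Lipschitz for only finitely many discount factors in $(1/b,1)$. Related finiteness results for expanding maps appear in [7], [8]. Like [6], we expand along backward orbits and count the zeros of an analytic function. Our converse needs no expansion or hyperbolicity assumption. In this generality finiteness is false, and we identify the condition that replaces it.

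## II. Control Preliminaries

**Systems and perturbations.** Let $\mathcal X\subset\mathbb R^{d_x}$ be bounded, let $f:\mathcal X\times\mathbb R^{d_u}\to\mathcal X$ be the dynamics, and let $\mu$ be a policy. We reserve $\pi$ for the number. The closed loop is $F(x)=f(x,\mu(x))$, and $F^t$ is its $t$-th iterate. As in the nominal $\delta$ISS of [1], we compare trajectories
$$x_{t+1}=F(x_t),\qquad x'_{t+1}=f\big(x'_t,\mu(x'_t)+\delta u_t\big).$$
The *size* of the perturbation is $\max\{\|x_0'-x_0\|,\ \sup_t\|\delta u_t\|\}$.

**Definition 1 (Smooth system).** A system is *smooth* if $\mathcal X$ is compact and convex with nonempty interior, $F$ has a $\beta$-Hölder derivative on $\mathcal X$ for some $\beta\in(0,1]$, and $f$ is Lipschitz in $u$ uniformly in $x$.

**Definition 2 (Divergence exponent).** For Lipschitz $F$, set
$$\chi(F)=\lim_{t\to\infty}\tfrac1t\log\operatorname{Lip}(F^t)=\inf_{t\ge1}\tfrac1t\log\operatorname{Lip}(F^t).$$

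The two expressions agree by submultiplicativity. With time-varying rewards, $\alpha$-Hölder regularity at a single discount factor $\lambda$ gives $\lambda e^{\alpha\chi(F)}\le1$ [1, Corollary 1]. This suggests two questions.

> **Question 1:** *Can additional discount factors take the place of time-varying rewards, and how many are needed?*

> **Question 2:** *What can be certified when nothing is known about the smoothness of the dynamics?*

## III. Tests with Stationary Rewards

**Reward classes.** Fix $C>0$ and $\alpha\in(0,1]$. A reward class $\mathcal R$ consists of functions $r:\mathcal X\to\mathbb R$ with $|r(x)-r(y)|\le C\|x-y\|^\alpha$. It is *separating* if for all $x\ne y$ some $r\in\mathcal R$ has $r(x)\neq r(y)$. Following [1], it is *$(C,\alpha,c)$-sensitive*, where $c>0$, if
$$\sup_{r\in\mathcal R}|r(x)-r(y)|\ge cC\|x-y\|^\alpha\qquad\text{for all }x,y.$$
Every sensitive class is separating.

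**Value functions.** For $\lambda\in(0,1)$, let
$$V^r_\lambda(x)=\sum_{t\ge0}\lambda^t r(F^t(x)),\qquad Q^r_\lambda(x,u)=r(x)+\lambda V^r_\lambda(f(x,u)).$$
The *effective horizon* is $1/(1-\lambda)$.

**Definition 3 (Tests).** For $\Lambda\subset(0,1)$, a system *passes the $\Lambda$-test* if $V_\lambda^r$ is $\alpha$-Hölder for every $\lambda\in\Lambda$ and $r\in\mathcal R$. The Hölder constant may depend on $\lambda$ and $r$.

A system *passes the uniform test* with constants $K,p\ge0$ if, for all $\lambda\in(0,1)$, $r\in\mathcal R$, $x,y\in\mathcal X$ and $\delta u$,
$$|V^r_\lambda(x)-V^r_\lambda(y)|\le \frac{K\|x-y\|^\alpha}{(1-\lambda)^p},\qquad |Q^r_\lambda(x,\mu(x)+\delta u)-V^r_\lambda(x)|\le \frac{K\|\delta u\|^\alpha}{(1-\lambda)^p}.$$

**Example 1 (Scalar integrator).** Let $\mathcal X=[-1,1]$ and $f(x,u)=\operatorname{proj}_{\mathcal X}(x+u)$, as in [1, Example 2]. Any map $F:\mathcal X\to\mathcal X$ is the closed loop of the policy $\mu(x)=F(x)-x$. The class $\mathcal R=\{x\mapsto\pm x\}$ is $(1,1,1)$-sensitive, and its value functions are $\pm V_\lambda$, where
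$$V_\lambda=\sum_{t\ge0}\lambda^tF^t .$$
Projection is $1$-Lipschitz, so a Hölder bound on $V_\lambda$ gives the same bound on $Q_\lambda^r$ in the input. To specify a counterexample, it therefore suffices to give $F$ and bound $V_\lambda$.

**Definition 4 (Müntz level).** For $\Lambda\subset(0,1)$, let
$$\lambda_*(\Lambda)=\sup\Big\{a\in(0,1):\sum_{\lambda\in\Lambda,\ \lambda>a}(1-\lambda)=\infty\Big\},\qquad \sup\emptyset=0 .$$

A finite set has level $0$. An infinite set bounded away from $1$ has level equal to its largest accumulation point. A sequence increasing to $1$ has level $1$ if $\sum(1-\lambda)$ diverges, and level $0$ otherwise.

## IV. Limits of the Equivalence

**Smooth systems.** Our first two theorems answer Question 1.

**Theorem 1 (Certified divergence rate).** *If a smooth system passes the $\Lambda$-test for a separating reward class, then*
$$\lambda_*(\Lambda)\,e^{\alpha\chi(F)}\le1 .$$

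*Proof.* See Appendix A. ∎

**Theorem 2 (Every rate below the threshold can be hidden).** *Let $\Lambda\subset(0,1)$ and $\chi_0>0$ satisfy $\lambda_*(\Lambda)e^{\alpha\chi_0}<1$. There is an odd, decreasing $C^\infty$ diffeomorphism $F$ of $[-1,1]$ such that:*

1. *$F'(0)=-e^{\chi_0}$ and $\chi(F)=\chi_0$, and $|F^t(x)|\to1$ for every $x\ne0$;*
2. *the functions $V_\lambda$, $\lambda\in\Lambda$, are $\alpha$-Hölder with a common constant.*

*Proof.* See Appendix B. ∎

Thus the best bound on $\chi(F)$ that follows from the $\Lambda$-test is exactly $\alpha^{-1}\log(1/\lambda_*(\Lambda))$. With time-varying rewards, one may use $\sup\Lambda$ in place of $\lambda_*(\Lambda)$. The difference is greatest for sequences of long horizons.

**Corollary 1 (Müntz threshold).** *Let $1<H_1<H_2<\cdots\to\infty$ and $\Lambda=\{1-1/H_i\}$. If $\sum_i1/H_i=\infty$, the following are equivalent for every smooth system and separating class.*

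1. *The system passes the $\Lambda$-test.*
2. *$\chi(F)\le0$.*
3. *For every $\kappa>1$ there is $A$ such that perturbations of any size $\varepsilon$ satisfy $\|x_t'-x_t\|\le A\kappa^t\varepsilon$ for all $t$.*
4. *For every $\lambda\in(0,1)$, the functions $\sum_t\lambda^tr_t\circ F^t$ are $\alpha$-Hölder, uniformly over sequences $r_t\in\mathcal R$.*

*If $\sum_i1/H_i<\infty$, there are smooth systems that pass the $\Lambda$-test and have arbitrarily large $\chi(F)$.*

*Proof.* Theorem 1 gives (1)⇒(2). For (2)⇒(3), apply $\operatorname{Lip}(F^t)=O(\kappa^t)$ and the Lipschitz continuity of $f$ in $u$ to
$$x'_t-x_t=F^t(x_0')-F^t(x_0)+\sum_{k<t}\big[F^{t-k-1}(x'_{k+1})-F^{t-k-1}(F(x'_k))\big].$$
For (3)⇒(4), choose $\kappa$ with $\lambda\kappa^\alpha<1$. The implication (4)⇒(1) is immediate. The last claim is Theorem 2 with $\lambda_*=0$. ∎

**Remark 1.** Take $\alpha=1$ in Theorem 2. The Lipschitz constants are then bounded uniformly over $\Lambda$. Hence the example satisfies condition (2) of [1, Theorem 1], restricted to the constant schedules in $\Lambda$, for every decay profile allowed there.

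**Systems without smoothness.** To answer Question 2, define for $y\in[0,1]$
$$\Phi(y)=\frac2\pi\int_y^1\operatorname{arcsech}s\,ds=1-\frac2\pi\big(\arcsin y+y\operatorname{arcsech}y\big).$$
This function decreases strictly from $\Phi(0)=1$ to $\Phi(1)=0$.

**Theorem 3 (Certified delay).** *Suppose that a system, not necessarily continuous, passes the uniform test for a $(C,\alpha,c)$-sensitive class. Let $N=\alpha\log(1/\varepsilon)\ge2$. Every perturbation of size at most $\varepsilon$ satisfies*
$$\|x'_t-x_t\|\le A\,N^{(p+1)/\alpha}\,\varepsilon^{\Phi(\pi t/N)}\qquad(0\le t\le N/\pi),$$
*where $A$ depends only on $C,\alpha,c,K$ and the diameter of $\mathcal X$.*

*Proof.* See Appendix C. ∎

Theorem 3 applies the classical two-constants method. See [9] for related estimates on power series with bounded coefficients. Showing sharpness takes more than an extremal power series. In a time-invariant system, every later pair of states is also an initial condition. Every tail of the series must therefore pass the test, at the scale of its own first term.

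**Theorem 4 (The delay profile is attained).** *For each $L\in[4,\infty]$ there is a continuous, odd, decreasing map $F:[-1,1]\to[-1,1]$ with $\operatorname{Lip}(F)\le L$ such that $V_\lambda$ is $3$-Lipschitz for every $\lambda\in(0,1)$. For all large integers $n$, it has two trajectories, with no input perturbation, that satisfy*
$$|x_0'-x_0|\le e^{-(\pi-4/\sqrt L)n},\qquad |x'_t-x_t|\ge e^{-\pi n\Phi(t/n)-O(n^{3/4})}\quad(0\le t\le n).$$
*If $L<\infty$, then $\chi(F)\ge\log(L/4)$.*

*Proof.* See Appendix D. ∎

With $L=\infty$ and $\varepsilon=e^{-\pi n}$, this matches the exponent in Theorem 3 for $\alpha=1$ at all times simultaneously. With finite $L$, it shows that Theorem 1 fails for Lipschitz closed loops. For these, all discount factors together improve the trivial bound $\chi(F)\le\log L$ by at most $\log4$.

**Corollary 2 (Escape time).** *Consider the systems of Example 1 for which every $V_\lambda$, $\lambda\in(0,1)$, is $3$-Lipschitz. Let $T(\varepsilon)$ be the earliest time at which, in one of these systems, a perturbation of size at most $\varepsilon$ produces $|x_t'-x_t|\ge1/2$. Then*
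$$T(\varepsilon)=\Big(\frac1\pi+o(1)\Big)\log\frac1\varepsilon\qquad(\varepsilon\to0).$$

*Proof.* See Appendix E. ∎

## V. Conclusion

We have determined how far the tests of [1] extend to stationary rewards and constant discount factors. For smooth systems, a set of discount factors certifies exactly the rate given by its Müntz level. For general systems, uniform Lipschitz regularity certifies a delay with sharp constant $1/\pi$. The counterexamples use linear rewards, so they limit any theorem stated for all sensitive classes. They do not limit specially chosen classes. We have not determined whether Theorem 1 holds for closed loops that are only $C^1$, or whether the bounds remain sharp for sensitive classes with $\alpha<1$.

## Appendix

We use two classical facts.

- **Blaschke's theorem** [10, Ch. 15]. If a bounded analytic function on a disc is not identically zero, then the distances from its zeros to the boundary have a finite sum.
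- **The extended maximum principle** [11, Sec. 3.6]. Let a subharmonic function on a bounded plane domain be bounded above. If its upper limit is at most $0$ at all but finitely many boundary points, then it is at most $0$ throughout the domain.

### A. Proof of Theorem 1

We first turn infinitesimal divergence into a pair of actual trajectories. The choice of the time $m$ below is the usual selection of a hyperbolic time, which goes back to Pliss [12].

**Lemma 1.** *Let the system be smooth and let $e^{-\chi(F)}<\theta<1$. There are orbits $(x_t)_{t\in\mathbb Z}$ and $(y_t)_{t\in\mathbb Z}$ of $F$ in $\mathcal X$ with $x_0\ne y_0$ and $\|x_{-t}-y_{-t}\|=O(\theta^t)$ for $t\ge0$.*

*Proof.* Write $\chi=\chi(F)>0$. Decreasing $\theta$ strengthens the claim, so we may assume that there is $\Gamma>e^\chi$ with $\Gamma\theta^{1+\beta}<1$. Since $\mathcal X$ is convex with nonempty interior, $\operatorname{Lip}(F^t)=\max_{\mathcal X}\|DF^t\|$. Hence, for some $A$,
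$$e^{\chi t}\le\max_{\mathcal X}\|DF^t\|\le A\Gamma^t\qquad(t\ge0).$$

Given $n$, choose $x$ with $\|DF^n(x)\|\ge e^{\chi n}$ and put $J_t=DF^t(x)$. Let $m\in\{0,\dots,n\}$ maximize $\theta^m\|J_m\|$. Then
$$\|J_t\|\le\theta^{m-t}\|J_m\|\quad(0\le t\le m),\qquad \|J_m\|\ge1.$$
Moreover $A(\theta\Gamma)^m\ge(\theta e^\chi)^n$, so $m\to\infty$ as $n\to\infty$.

Let $D$ be the diameter of $\mathcal X$, and let $\rho$ be the radius of a closed ball contained in $\mathcal X$. That ball contains a point $z$ with $\|J_m(z-x)\|\ge\rho\|J_m\|$. For $\delta\in(0,1]$ set
$$y=x+\delta\frac{z-x}{\|J_m\|}\in\mathcal X,\qquad v_t=J_t(y-x),\qquad \Delta_t=F^t(y)-F^t(x).$$
Then $\|v_t\|\le\delta D\theta^{m-t}$ for $t\le m$, and $\|v_m\|\ge\delta\rho$.

Taylor's formula gives $\Delta_{s+1}=DF(F^s(x))\Delta_s+E_s$ with $\|E_s\|\le B\|\Delta_s\|^{1+\beta}$, where $B$ is the Hölder constant of $DF$. Let $t\le m$, and suppose that $\|\Delta_s\|\le2\delta D\theta^{m-s}$ for all $s<t$. Variation of constants gives
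$$\|\Delta_t-v_t\|\le AB(2\delta D)^{1+\beta}\sum_{s<t}\Gamma^{t-1-s}\theta^{(1+\beta)(m-s)}\le A'\delta^{1+\beta}\theta^{m-t}.$$
The constant $A'$ is independent of $n,t,\delta$ because $\Gamma\theta^{1+\beta}<1$. Fix $\delta$ with $A'\delta^\beta\le\rho/2$. Induction now yields
$$\|\Delta_t\|\le2\delta D\theta^{m-t}\quad(0\le t\le m),\qquad\|\Delta_m\|\ge\delta\rho/2 .$$
Relabel time $m$ as time $0$ and let $n\to\infty$. By compactness and continuity, a diagonal subsequence converges to the required orbits. ∎

*Proof of Theorem 1.* Suppose that $\lambda_*e^{\alpha\chi}>1$. Choose $\theta>e^{-\chi}$ and $a',a$ with
$$\theta^\alpha<a'<a<\lambda_* .$$
Take the orbits of Lemma 1 and a reward $r\in\mathcal R$ with $r(x_0)\ne r(y_0)$. The Laurent series
$$G(z)=\sum_{t\in\mathbb Z}\big(r(x_t)-r(y_t)\big)z^t$$
converges on $\theta^\alpha<|z|<1$ and is not identically zero. It satisfies $|G(z)|=O(1/(1-|z|))$ on $a'\le|z|<1$.

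For $\lambda\in\Lambda\cap(a,1)$, the Hölder continuity of $V^r_\lambda$ gives
$$\sum_{t\ge-s}\big(r(x_t)-r(y_t)\big)\lambda^t=\lambda^{-s}\big(V^r_\lambda(x_{-s})-V^r_\lambda(y_{-s})\big)=O\big((\theta^\alpha/\lambda)^s\big).$$
Letting $s\to\infty$ shows that $G(\lambda)=0$.

We count these zeros by the standard argument for zeros on a radius (compare [13]). Let $\Omega$ be the open disc with diameter $[a',1]$. Its radius is less than $1/2$, so every $z\in\Omega$ satisfies $|1-z|^2<\operatorname{Re}(1-z)$. Therefore
$$1-|z|^2=2\operatorname{Re}(1-z)-|1-z|^2>|1-z|^2,$$
and $(1-z)^2G(z)$ is bounded on $\Omega$. Each $\lambda\in(a,1)$ is at distance at least $(a-a')(1-\lambda)$ from $\partial\Omega$. Blaschke's theorem gives $\sum_{\lambda\in\Lambda,\lambda>a}(1-\lambda)<\infty$, which contradicts $a<\lambda_*$. ∎

### B. Proof of Theorem 2

A reward of the form $U-\lambda U\circ F$, with $U$ bounded, has value function $U$ whatever the dynamics (see, for example, [6]). We arrange this cancellation for infinitely many $\lambda$ at once. We also keep the reward strictly increasing, so that it can serve as the state coordinate.

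Choose $a$ with $\lambda_*<a<e^{-\alpha\chi_0}$, and let $\Lambda_0=\Lambda\cap(a,1)$. Then $\sum_{\lambda\in\Lambda_0}(1-\lambda)<\infty$.

**Step 1: A filter that vanishes on $\Lambda_0$.** Define
$$b(z)=\sum_{j\ge0}b_jz^j=c_0\exp\big(-(1-z)^{-1/2}\big)\prod_{\lambda\in\Lambda_0}\frac{\lambda-z}{1-\lambda z}.$$
Each factor of the product differs from $1$ by $(1-\lambda)(1+z)/(1-\lambda z)$, so the product converges locally uniformly on $\mathbb C\setminus[1,\infty)$. The function $b$ has real Taylor coefficients, vanishes on $\Lambda_0$, and is positive on $[-1,0]$. We choose $c_0>0$ so that $b(-1)=1$. We claim that
$$|b_j|=O(j^{-k})\quad\text{for every }k.\tag{1}$$

This way of smoothing a Blaschke product is classical (compare [14]), and we include the estimate. Let $|z|<1$, $\delta=|1-z|$, and $|w-z|\le\delta^2/8$. Note that $\delta^2/8\le\delta/4$. Since $|1-\lambda z|\ge\delta/2$, we have $|1-\lambda w|\ge\delta/4$. Also $|w|^2-1\le\delta^2/2$. Thus
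$$\Big|\frac{\lambda-w}{1-\lambda w}\Big|^2=1+\frac{(1-\lambda^2)(|w|^2-1)}{|1-\lambda w|^2}\le1+16(1-\lambda),$$
and the product at $w$ is bounded independently of $z$ and $w$.

Furthermore, $|\arg(1-w)|\le2\pi/3$ and $0<|1-w|\le5\delta/4$. Hence $\operatorname{Re}(1-w)^{-1/2}\ge\delta^{-1/2}/3$. Cauchy's estimate gives
$$|b^{(k)}(z)|=O\big(\delta^{-2k}e^{-\delta^{-1/2}/3}\big).$$
Every derivative of $b$ is therefore bounded on the unit disc, which proves (1).

**Step 2: A map whose derivative varies slowly along orbits.** Fix a $C^\infty$ function $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $M\ge1$ set
$$\ell(s)=\chi_0\,\eta(s/M)-\frac2s\big(1-\eta(s/M)\big),$$
where the second term is $0$ for $s\le M$. Let $\psi:\mathbb R\to(0,1)$ be the increasing diffeomorphism with $\psi''/\psi'=\ell$. It exists because $\exp\int_0^s\ell$ is integrable over $\mathbb R$. For some $A_0,A_1>0$,
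$$\psi(s)=A_0e^{\chi_0s}\quad(s\le M),\qquad \psi(s)=1-A_1/s\quad(s\ge2M).$$

Define $g(\psi(s))=\psi(s-1)$, set $g(0)=0$ and $g(1)=1$, and extend $g$ to be odd. Near $0$ we have $g(x)=e^{-\chi_0}x$. Near $1$, in the affine coordinate $\xi=(1-x)/A_1$, the map is $\xi\mapsto\xi/(1-\xi)$. So $g$ is an increasing $C^\infty$ diffeomorphism of $[-1,1]$.

For fixed $M$ and $k$,
$$\|g^j\|_{C^k}\text{ grows at most polynomially in }j.\tag{2}$$
Indeed, near $x=\psi(s)$ write $g^j=g^{j_3}\circ g^{j_2}\circ g^{j_1}$. Here $j_1$ counts the steps that start at a parameter above $2M+1$, and $j_3$ counts those that start below $M$. Then $j_2\le M+2$, and $g^{j_3}$ is locally linear with slope at most $1$. If $j_1>0$, then $g^{j_1}$ is locally $\xi\mapsto\xi/(1-j_1\xi)$. Its $k$-th derivative is $k!\,j_1^{k-1}(1-j_1\xi)^{-k-1}$, and
$$(1-j_1\xi)^{-1}=\frac{s}{s-j_1}\le1+j_1 .$$
The chain rule gives (2) on $(0,1)$. Oddness and continuity extend it to $[-1,1]$.

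Since $\ell\ge0$ on $(-\infty,M]$ and $\ell(s)\ge-2/s$ on $[M,\infty)$, we also have a bound that is uniform in $M$:
$$0<(g^j)'(\psi(s))=\exp\Big(-\int_{s-j}^s\ell\Big)\le(1+j)^2 .\tag{3}$$

**Step 3: The change of coordinates.** Let $T=-g^{-1}$, so that $T^{-j}=(-1)^jg^j$. Put
$$h=\sum_{j\ge0}b_jT^{-j}.$$
By (1) and (2), $h$ is $C^\infty$. It is odd, and $h(1)=b(-1)=1$.

Let $q(s)=e^{-\chi_0\eta(s/M)}\in(0,1]$. On $[s-j,s]$ we have $\ell=\chi_0\eta(s/M)+O((1+j)/M)$. Hence, for each fixed $j$,
$$\sup_s\big|(g^j)'(\psi(s))-q(s)^j\big|\to0\qquad(M\to\infty).$$
By (1), (3) and dominated convergence,
$$\sup_s\big|h'(\psi(s))-b(-q(s))\big|\to0\qquad(M\to\infty).$$
Since $\min_{[-1,0]}b>0$, we can fix $M$ so that $h'>0$ on $[-1,1]$. Then $h$ is a diffeomorphism of $[-1,1]$, and we define
$$F=h\circ T\circ h^{-1}.$$
We have $T'(0)=-e^{\chi_0}$ and $|T^t(\pm\psi(s))|=\psi(s+t)\to1$. Also $\ell\le\chi_0$, so $\operatorname{Lip}(T^t)=e^{\chi_0t}$. This proves part 1 and shows that $\operatorname{Lip}(F^t)=O(e^{\chi_0t})$.

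**Step 4: The value functions.** For $\lambda\in\Lambda_0$ set
$$b_{\lambda,j}=\sum_{i\ge j}b_i\lambda^{i-j},\qquad U_\lambda=\sum_{j\ge1}b_{\lambda,j}T^{-j}.$$
We have $|b_{\lambda,j}|\le\sum_{i\ge j}|b_i|$. By (1) and (2), the functions $U_\lambda$ are bounded in every $C^k$ norm, uniformly in $\lambda$.

Since $b_{\lambda,0}=b(\lambda)=0$ and $b_{\lambda,j}-\lambda b_{\lambda,j+1}=b_j$,
$$U_\lambda-\lambda U_\lambda\circ T=\sum_{j\ge0}(b_{\lambda,j}-\lambda b_{\lambda,j+1})T^{-j}=h .$$
Thus $U_\lambda\circ h^{-1}$ is a bounded solution of the Bellman equation $V(x)=x+\lambda V(F(x))$, and so it equals $V_\lambda$. This proves part 2 on $\Lambda_0$.

For the remaining $\lambda\le a$,
$$|V_\lambda(x)-V_\lambda(y)|\le2^{1-\alpha}|x-y|^\alpha\sum_{t\ge0} a^t\operatorname{Lip}(F^t)^\alpha .$$
The sum is finite because $ae^{\alpha\chi_0}<1$. ∎

### C. Proof of Theorem 3

Fix $r\in\mathcal R$, and let $a_t=r(x'_t)-r(x_t)$ and $G(z)=\sum_{t\ge0}a_tz^t$. Telescoping, as in the performance-difference lemma [15], gives
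$$G(\lambda)=V^r_\lambda(x_0')-V^r_\lambda(x_0)+\sum_{t\ge0}\lambda^t\big[Q^r_\lambda(x_t',\mu(x_t')+\delta u_t)-V^r_\lambda(x_t')\big].$$
Hence $|G(\lambda)|\le2K(1-\lambda)^{-p-1}e^{-N}$ on $[0,1)$. Also $|a_t|\le CD^\alpha$, where $D$ is the diameter of $\mathcal X$.

Let $R=1-1/N$, $M=(CD^\alpha+2K)N^{p+1}$, and $h(\zeta)=G(R\zeta^2)$. Then $|h|\le M$ on the closed unit disc, and $|h|\le Me^{-N}$ on $[-1,1]$.

On the upper half-disc, the harmonic function
$$\omega(\zeta)=\frac2\pi\arg\frac{1+\zeta}{1-\zeta}=\frac2\pi\arctan\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2}$$
has boundary values $0$ on the diameter and $1$ on the arc. It satisfies $\omega(\zeta)\le\frac4\pi\arctan|\zeta|$. The extended maximum principle gives $\log|h|\le\log M-N+N\omega$ on the half-disc. Since $h$ is even, Cauchy's estimate on $|\zeta|=s$ yields
$$|a_t|R^t\le M s^{-2t}\exp\Big(-N+\frac{4N}\pi\arctan s\Big)\qquad(0<s\le1).$$

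For $y=\pi t/N\in(0,1]$, take $s=e^{-\operatorname{arcsech}y}$. Then $2s/(1+s^2)=y$, so $2\arctan s=\arcsin y$. The right side becomes $Me^{-N\Phi(y)}$. The case $t=0$ follows by letting $s\to0$.

Finally, $R^{-t}\le R^{-N}\le4$. Taking the supremum over $r$ gives
$$cC\|x_t'-x_t\|^\alpha\le4Me^{-N\Phi(y)},$$
which is the claim. ∎

### D. Proof of Theorem 4

Call a bounded positive sequence $(w_s)$ *admissible* if
$$\Big|\sum_{t\ge0}(-\lambda)^tw_{s+t}\Big|\le3w_s\qquad\text{for every index }s\text{ and every }\lambda\in(0,1).$$
Positive multiples and left shifts preserve admissibility. So do countable sums, provided that the sum is bounded.

**Lemma 2 (Realization).** *Let $(w_s)_{s\ge0}$ be admissible with sum $1$, and put $p_s=\sum_{t\ge s}w_t$. Let $F$ be the odd map of $[-1,1]$ that satisfies $F(p_s)=-p_{s+1}$ and is affine on each $[p_{s+1},p_s]$. Then $F$ is continuous and decreasing, $\operatorname{Lip}(F)=\sup_sw_{s+1}/w_s$, and every $V_\lambda$ is $3$-Lipschitz.*

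*Proof.* Continuity at $0$ follows from $p_s\to0$. On $\pm[p_{s+1},p_s]$, the map $F^t$ is affine with slope $(-1)^tw_{s+t}/w_s$. By admissibility, $V_\lambda$ is affine there with slope in $[-3,3]$. These intervals accumulate only at $0$, and $V_\lambda$ is continuous, so the claims follow. ∎

The building block comes from the function
$$P(z)=\cosh\big(4n\arctan\sqrt z\big).$$
It is analytic on the unit disc, and its coefficients are, up to sign, values of the Mittag-Leffler polynomials [16]. We have $|\operatorname{Re}\arctan\zeta|<\pi/4$ for $|\zeta|<1$, and $\arctan(is)$ is imaginary for $-1<s<1$. Therefore
$$|P|\le e^{\pi n}\text{ on the disc},\qquad |P|\le1\text{ on }(-1,0].\tag{4}$$
The coefficients of $P$ need not be positive beyond index $n$, so we damp and sum them. Let $\sigma=\sigma_n=\exp(-n^{-1/4})$ and define
$$\mathcal W(z)=\sum_{t\ge0}W_tz^t=\frac{P(\sigma^2z)}{1-\sigma z},\qquad W_t=1\quad(t<0).$$
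Directly from the definition,
$$\mathcal W(z)\le2e^{4n\sqrt z}\qquad(0\le z\le1/2).\tag{5}$$

**Lemma 3 (One burst of divergence).** *For all large $n$:*

1. *$0<W_t\le ne^{\pi n}\sigma^t$ for $t\ge0$;*
2. *$W_t\ge\exp\big(\pi n(1-\Phi(t/n))-O(n^{3/4})\big)$, uniformly for $0\le t\le n$;*
3. *$(W_t)_{t\in\mathbb Z}$ is admissible.*

*Proof.* **The early coefficients.** Write $e^{4n\arctan\zeta}=\sum_ke_k\zeta^k$, so that $P(z)=\sum_te_{2t}z^t$. Differentiation gives $e_0=1$, $e_1=4n$, and
$$(k+1)e_{k+1}+(k-1)e_{k-1}=4ne_k\qquad(k\ge1).$$
The ratios $q_k=e_k/e_{k-1}$ therefore satisfy
$$q_1=4n,\qquad q_{k+1}=\frac{4n-(k-1)/q_k}{k+1}.$$
If $q_k\ge1$ and $k<2n$, then $q_{k+1}\ge1$. We have $q_2\le q_1$. If $q_k\le q_{k-1}$, then the fraction defining $q_{k+1}$ has a smaller numerator and a larger denominator than the one defining $q_k$. By induction,
$$q_1\ge q_2\ge\dots\ge q_{2n}\ge1.\tag{6}$$

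For $2\le k\le2n$ it follows that
$$4n=kq_k+\frac{k-2}{q_{k-1}}\le k\Big(q_k+\frac1{q_k}\Big).$$
Thus $\log q_k\ge\operatorname{arcsech}(k/2n)$, and this also holds for $k=1$. Comparing a decreasing sum with an integral, we obtain for $0\le t\le n$
$$\log e_{2t}\ge\sum_{k=1}^{2t}\operatorname{arcsech}\frac k{2n}\ge\pi n\big(1-\Phi(t/n)\big)-O(\log n).\tag{7}$$

**The late coefficients.** Put $d_t=e_{2t}\sigma^t$ and $S_t=\sum_{j=0}^td_j$, so that $W_t=\sigma^tS_t$ for $t\ge0$. By (4) and Cauchy's estimate, $|d_t|\le e^{\pi n}\sigma^t$. Hence
$$E:=\sum_{t>n}|d_t|\le n^{1/4}e^{\pi n}\sigma^n .$$
Let $t_*$ maximize $d_t$ over $0\le t\le n$. Apply (7) at $t=n-\lfloor n^{1/3}\rfloor$ and use $\Phi(1-x)=O(x^{3/2})$. For large $n$ this gives
$$d_{t_*}\ge e^{\pi n}\sigma^n\exp\big(n^{1/12}-O(\log n)\big)>2E .$$
Consequently,
$$S_s\ge d_s>0\quad(0\le s\le n),\qquad S_s>E\quad(s\ge t_*).\tag{8}$$
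Part 1 follows from (8) and $S_t\le e^{\pi n}/(1-\sigma)$. Part 2 follows from (7) and $W_t\ge\sigma^{2t}e_{2t}$ for $0\le t\le n$.

**Admissibility.** We first show that $(S_s)_{s\ge0}$ is admissible. Fix $\lambda\in(0,1)$ and let $D_s=\sum_{t\ge0}(-\lambda)^td_{s+t}$. Then
$$(1+\lambda)\sum_{t\ge0}(-\lambda)^tS_{s+t}=S_s-d_s+D_s.\tag{9}$$
If $s>n$, then $|D_s-d_s|\le E\le S_s$, which suffices.

If $s\le n$, then $0\le S_s-d_s\le S_s$, so it suffices to prove $|D_s|\le2S_s$. By (6), the positive sequence $(\lambda^td_t)_{t=0}^n$ is log-concave. It is therefore nondecreasing on $[0,s]$ or nonincreasing on $[s,n]$. In both cases we use that an alternating sum with monotone magnitudes is bounded by its largest magnitude.

- *Nondecreasing on $[0,s]$.* By (4) and $1=d_0\le\lambda^sd_s$,
$$\lambda^s|D_s|=\Big|P(-\sigma\lambda)-\sum_{t<s}(-\lambda)^td_t\Big|\le1+\lambda^sd_s\le2\lambda^sd_s .$$
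- *Nonincreasing on $[s,n]$.* Splitting the sum at index $n$ gives $|D_s|\le d_s+\lambda^{n-s}E$. If $s\ge t_*$, then $E\le S_s$ by (8). If $s<t_*$, then $\lambda^{n-s}E\le\lambda^{t_*-s}d_{t_*}\le d_s$.

In each case $|D_s|\le2S_s$, so $S$ is admissible by (9). Applying this with $\sigma\lambda$ in place of $\lambda$ proves the required inequality for $W$ at every $s\ge0$.

For $s=-k<0$, the sum to be bounded is
$$\sum_{t=0}^{k-1}(-\lambda)^t+(-\lambda)^k\mathcal W(-\lambda).$$
By (4), its modulus is at most $2=2W_s$. This proves part 3. ∎

*Proof of Theorem 4.* Let $W^{(m)}$ be the sequence of Lemma 3 with parameter $m$, and suppose that the lemma holds for $m\ge m_0$. Put $\nu_m=m^{-3}e^{-\pi m}$ and
$$w_s=\sum_{k\ge0}L^{-k}\sum_{m\ge m_0}\nu_mW^{(m)}_{s+k-m^3}\qquad(s\ge0).$$
If $L=\infty$, keep only the term $k=0$.

Part 1 of Lemma 3 gives $\nu_mW^{(m)}_t\le m^{-2}\sigma_m^t$ for $t\ge0$. Hence
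$$Z:=\sum_sw_s\le2\sum_{m\ge m_0}\Big(m^3\nu_m+\frac{m^{-2}}{1-\sigma_m}\Big)<\infty .$$
The sequence $w$ is admissible by part 3, and $w_{s+1}\le Lw_s$ by construction. Apply Lemma 2 to $w/Z$. The resulting map has $\operatorname{Lip}(F)\le L$ and $3$-Lipschitz value functions.

Take $x_0=p_{n^3}$ and $x_0'=p_{n^3+1}$. Then
$$|x'_t-x_t|=w_{n^3+t}/Z\ge\nu_nW_t^{(n)}/Z,$$
and part 2 of Lemma 3 gives the claimed lower bound. To bound the initial distance, we split $w_{n^3}$ according to $m$.

- The term $m=n$ equals $\nu_n\mathcal W(1/L)$, which is at most $2\nu_ne^{4n/\sqrt L}$ by (5).
- For $m<n$, all indices are at least $n^3-m^3\ge n^2$, and $\sigma_m\le\sigma_n$. These terms total $O(e^{-n^{7/4}})$.
- For $m>n$, the negative indices contribute at most $2\nu_m$. The other indices require $k\ge m^3-n^3\ge m^2$ and contribute at most $2\cdot4^{-m^2}$. These terms total $O(\nu_n)$.

Thus $|x_0'-x_0|=O(n^{-3})\,e^{-(\pi-4/\sqrt L)n}$, which gives the claimed upper bound for large $n$.

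Finally, let $L<\infty$, $y=2/\sqrt L$ and $t=\lfloor yn\rfloor$. The two bounds, together with $\arcsin y\ge y$, give
$$\log\operatorname{Lip}(F^t)\ge\pi n(1-\Phi(y))-2yn-o(n)\ge2yn\operatorname{arcsech}y-o(n).$$
Hence $\chi(F)\ge2\operatorname{arcsech}y\ge2\log(1/y)=\log(L/4)$. ∎

### E. Proof of Corollary 2

These systems pass the uniform test with $\alpha=1$, $K=3$ and $p=0$. Fix $y<1$. For $t\le(y/\pi)\log(1/\varepsilon)$, Theorem 3 gives
$$|x_t'-x_t|\le A\log(1/\varepsilon)\,\varepsilon^{\Phi(y)}$$
with an absolute constant $A$. The right side tends to $0$, which proves the lower bound on $T(\varepsilon)$.

For the upper bound, apply Lemma 2 to the single burst $w_t=W_t/\mathcal W(1)$, $t\ge0$. We have $\arctan e^{-v/2}=\pi/4-v/4+O(v^3)$ as $v\to0$. It follows that
$$\mathcal W(z)=e^{\pi n}(\sigma^2z)^n\,e^{O(n^{1/4})}\qquad\text{for }z\in\{\sigma^{1/2},1,\sigma^{-1/2}\}.$$
Let $k=\lceil n^{2/3}\rceil$. Markov's inequality at $z=\sigma^{\pm1/2}$ gives
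$$\sum_{t<n-k}w_t+\sum_{t\ge n+k}w_t\le\sigma^{k/2}e^{O(n^{1/4})}\to0 .$$

Start from $x_0=p_0$ and $x_0'=p_{2k}$. At time $n-k$ their distance is $\sum_{t=n-k}^{n+k-1}w_t$, which tends to $1$. By (5), their initial distance is
$$\sum_{t<2k}w_t\le\frac{n^{2k}\,\mathcal W(1/n)}{\mathcal W(1)}\le e^{-\pi n+o(n)} .$$
Given $\varepsilon$, we can therefore choose $n=(1/\pi+o(1))\log(1/\varepsilon)$ so that the initial distance is at most $\varepsilon$. Then $T(\varepsilon)\le n$ for small $\varepsilon$. ∎
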